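# THRESHOLDING RULES AND THE ITERATES OF ISTA: CONVERGENCE FIRST FAILS WITH FOUR UNKNOWNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Iterative Shrinkage/Thresholding Algorithm (ISTA) can be run with any thresholding rule, and for small steps its cluster points are critical points. For least squares problems, we find the smallest number of unknowns for which a bounded sequence of iterates can fail to converge. With at most three unknowns, every bounded sequence of unrelaxed ISTA converges, for every rule and every step below $1/L$. With four unknowns this is false. For each step $\mu\le1/L$ and each constant relaxation $\gamma\in[0,1)$, we construct a Lipschitz rule, data and an initialization that give a bounded, non-convergent sequence. The penalty is coercive, and its semi-convexity constant can be arbitrarily small.

**Index Terms**— Thresholding rules, semi-convex optimization, relaxed ISTA, counterexample

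## 1. INTRODUCTION: MATHEMATICAL FRAMEWORK AND STATE OF THE ART

**ISTA with a thresholding rule** Let $f(x)=\frac12\|y-Ax\|^2$ on $\mathbb R^N$ and $L=\|A\|^2$. We study the following algorithm, in which one scalar rule $\mathbb S$ acts on every coordinate.

---
**Algorithm 1: relaxed ISTA**

Input: $x^{(0)},z^{(0)}\in\mathbb R^N$, $\mu>0$, $\gamma\in[0,1)$. For $k\ge0$:

$$x^{(k+1)}=\mathbb S\big(z^{(k)}-\mu\nabla f(z^{(k)})\big),\qquad z^{(k+1)}=x^{(k+1)}+\gamma\,(x^{(k+1)}-x^{(k)}).$$

---

Building on Antoniadis [2] and She [3], Kowalski [1] attaches a semi-convex penalty to every rule. He proves that cluster points are critical, under conditions on $\mu$ and $\gamma$. His Theorem 5 sums this up as convergence of ISTA for any rule, and of relaxed ISTA when $\mathbb S'\le a$ and $\gamma<1/a$. We ask when this conclusion can be strengthened to convergence of the whole sequence.

**Convergence of the whole sequence** For unrelaxed ISTA, this is known when the penalty is convex [4, 5] and when the loss compensates for its non-convexity [6]. It is also known under the Kurdyka–Łojasiewicz (KL) inequality [7], the hypothesis that [1] sets out to avoid.

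Without such hypotheses, descent methods may fail to converge even in the plane [8, 9, 10]. Those examples design a function of two variables. Here the loss is quadratic, and the only nonlinearity is one function of one variable. The closest work we know concerns a separable gradient flow with one conservation law. Its bounded solutions converge in finite dimension (Pego [11], Park and Pego [12]), but need not converge in infinite dimension [12].

**Contributions and outline** Theorem 1 proves that bounded sequences converge when $N\le3$, $\gamma=0$ and $\mu<1/L$, for every rule, continuous or not. Theorem 2 gives counterexamples with $N=4$ for all $\mu\le1/L$ and $\gamma\in[0,1)$. For unrelaxed ISTA, the critical dimension is therefore exactly four. Section 2 gives definitions and tools, and Sections 3 and 4 prove the two theorems.

## 2. THRESHOLDING RULES AND RIDGE FIELDS

### 2.1. Thresholding rules

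**Definition 1** ([1, 2]). *A thresholding rule is an odd, nondecreasing, unbounded function $\mathbb S$ with $0\le\mathbb S(u)\le u$ for $u\ge0$.*

**Definition 2.** *For $0<c<1$, $\mathcal P_c$ is the set of even continuous functions $P$ whose derivative on $(0,\infty)$ is positive, $c$-Lipschitz, and equal to $1$ near $0$ and near $\infty$.*

Such a penalty is coercive and $c$-semi-convex, that is, $P(x)+cx^2/2$ is convex. For $\mu\le1$, the map $\operatorname{prox}_{\mu P}$ vanishes on $[-\mu,\mu]$ and inverts $x\mapsto x+\mu P'(x)$ elsewhere. It is a thresholding rule with Lipschitz constant at most $1/(1-c)$.

### 2.2. Ridge fields and ascent sequences

The rest of this section serves only for the counterexample. For $0<\epsilon\le1/100$, let

$$a_1=(1,-1),\quad a_2=(1,0),\quad a_3=(1,1),\quad a_4=(1,1/\epsilon).$$

A *profile* is a Lipschitz map $q:\mathbb R\to\mathbb R^4$. It defines a gradient field on the plane,

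$$G_q(w)=\nabla V_q(w)=\sum_i q_i(a_i\cdot w)\,a_i,\qquad w=(s,h).$$

Adding to $q$ a constant from $\mathcal N=\{\nu:\sum\nu_ia_i=0\}$ does not change $G_q$. For $g$ Lipschitz and $\kappa$ bounded, the profile

$$Q[g,\kappa](u)=g(u)\Big(-\frac1{2\epsilon},1,\frac1{2\epsilon},-1\Big)-\frac{(1,-2,1)}{2\epsilon^2}\int_0^u\kappa$$

takes values in $\mathcal N$ and satisfies

$$\sum_i|a_i|\,\|Q_i[g,\kappa]\|_\infty\le3\epsilon^{-2}\big(\epsilon\|g\|_\infty+\|\kappa\|_{L^1}\big).\tag{1}$$

With $\xi=h/\epsilon$ and $t=s+\xi$, its potential is

$$W^\epsilon(s,t)=-\int_s^tg+\frac\xi2\int_{-1}^1g(s+\epsilon\xi v)\,dv-\frac{\xi^2}2\int_{-1}^1(1-|v|)\,\kappa(s+\epsilon\xi v)\,dv.\tag{2}$$

We will follow orbits backward in time. Let $0<\eta\le1/200$.

**Definition 3.** *An ascent sequence of a field $G$ is a sequence with $|w_{n+1}-w_n-G(w_n)|\le\eta|G(w_n)|$. For compact sets, the link $K'\to K$ means that every ascent sequence starting in $K'$ enters the interior of $K$.*

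Links are transitive. The substitution $w=e+\ell w'$ turns ascent sequences of $G$ into those of the *rescaled field* $G(e+\ell w')/\ell$.

**Lemma 1.** *(a) A link for $G_q$ takes a bounded number of steps, and it persists for all profiles uniformly close to $q$.*

*(b) Suppose the flow of a Lipschitz field $F$ carries each point of a compact set $K'$ into an open set $O$, without leaving a bounded open set $D$. Then there is a tolerance $\tau_0>0$ with the following property. If $\eta\le\tau_0$, $0<\chi\le\tau_0$ and $|G/\chi-F|\le\tau_0$ on $D$, then every ascent sequence of $G$ from $K'$ enters $O\cap D$.*

*Proof.* If (a) fails, there are profiles $q^n\to q$ with ascent sequences from $K'$ that avoid $\operatorname{int}K$ for $n$ steps. A diagonal limit is an ascent sequence of $G_q$ that never enters $\operatorname{int}K$. Part (b) is the convergence of the perturbed Euler scheme on bounded time intervals, together with compactness of $K'$. ■

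Write $R_r=[-4r,4r]\times[r,2r]$.

**Lemma 2.** *Let $|s_0|\le r$, $0<h_0\le r$ and $0<\chi\le\epsilon^2/6$. Assume $0\le-\kappa\le1.1\chi$ on $[-4r,4r]$ and $-\kappa\ge0.9\chi$ on $[-4r,s_0]$. Assume also that*

$$|G-G_{Q[0,\kappa]}|\le\frac{\chi h}{100\epsilon^2}\quad\text{on }D=\{-3r\le s\le s_0+h/2,\ h_0\le h\le r\}.$$

*Then every ascent sequence of $G$ from $(s_0,h_0)$ enters $\operatorname{int}R_r$.*

*Proof.* Measure vectors in units of $\chi h/\epsilon^2$. Then $G_{Q[0,\kappa]}=\frac12(I_+-I_-,\,I_++I_-)$, where $I_-$ and $I_+$ are the means of $-\kappa/\chi$ over $[s-h,s]$ and $[s,s+h]$. On $D$ we have $0.45\le I_-\le1.1$ and $0\le I_+\le1.1$. A step $(\Delta s,\Delta h)$ differs from this vector by at most $0.02$, so

$$0.2\le\Delta h\le1.2,\qquad-2\Delta h<\Delta s<\Delta h/2.$$

The sequence therefore stays in $D$ until $h\in(r,1.2r]$, and at that time $|s|\le3.4r$. ■

### 2.3. Arcs of critical points

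Fix $(m_i)\ne0$ with $\sum m_ia_ia_i^T=0$. Any three of the matrices $a_ia_i^T$ are independent, so every $m_i$ is nonzero. The map $p\mapsto(m_i\,a_i\cdot p)_i$ is then an isomorphism from $\mathbb R^2$ onto $\mathcal N$. For $\Lambda>0$ and $0<\theta\le\epsilon/2$, set

$$\mathcal Q=\{q:\operatorname{Lip}q_i\le\Lambda|m_i|\},\quad\mathcal C=\{v:|v_2|<\theta v_1\},\quad\mathcal K=\{(v,u):v\pm u/\Lambda\in\mathcal C\}.$$

The set $\mathcal K$ is an open convex cone.

**Definition 4.** *An arc is a pair $(\Omega,p)$ of Lipschitz maps from a compact interval to $\mathbb R^2$, where $\Omega(s)$ has abscissa $s$ and $(\Omega',p')$ stays almost everywhere in a compact subset of $\mathcal K$. A profile carries the arc if*

$$q_i(a_i\cdot\Omega(s))=m_i\,a_i\cdot p(s)\quad\text{for all }i,s.\tag{3}$$

In that case $G_q$ vanishes along $\Omega$. Each map $s\mapsto a_i\cdot\Omega(s)$ has slope in $[\frac12,\frac32]$. Denote its inverse by $\sigma_i$, and call the four numbers $\sigma_i(a_i\cdot w)$ the *feet* of $w$.

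An arc carried by $q\in\mathcal Q$ can be replaced by any other arc over the same interval. Define the new $q_i$ by (3), and continue it on each side by the old $q_i$ plus a constant. The result lies in $\mathcal Q$, because $|a_i\cdot u|<\Lambda\,a_i\cdot v$ on $\mathcal K$. Uniformly close arcs give uniformly close profiles.

An *edge* is an interval on which $\Omega'$ is constant and $p'=\delta\Omega'$ for a constant $\delta$. A *polygon* is an arc made of finitely many edges. Suppose the feet of $w$ lie in an interval of length $\ell$, covered by two edges with constants $\delta,\delta'$ that meet at $s$. Then

$$q_i(a_i\cdot w)=m_i\,a_i\cdot\big[p(s)+\delta(w-\Omega(s))\big]+O(|\delta-\delta'|\ell),$$

and therefore

$$G_q(w)=O(|\delta-\delta'|\ell).\tag{4}$$

In particular, $G_q(w)=0$ when all the feet lie on one edge.

The next lemma is an instance of one-dimensional convex integration [13].

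**Lemma 3.** *Given an arc and $\tau>0$, there is a compact set $\mathcal K_0\subset\mathcal K$ such that, for every $\zeta>0$, some polygon with the same initial value has the following properties.*

- *It is within $\tau$ of the arc, and its derivative lies in $\mathcal K_0$.*
- *Its interior vertices have dyadic abscissas, and $\delta$ jumps by at most $\zeta$ at each.*
- *Its first and last edges are horizontal, with $\delta=0$.*

*Proof.* Take a fine partition. Each increment $(\Delta\Omega,\Delta p)$ lies in $\mathcal K$. For $\Lambda_1<\Lambda$ close to $\Lambda$, the vectors $v_\pm=\frac12(\Delta\Omega\pm\Delta p/\Lambda_1)$ lie in $\mathcal C$, and

$$(\Delta\Omega,\Delta p)=(v_+,\Lambda_1v_+)+(v_-,-\Lambda_1v_-).$$

This gives a polygon within $\tau/2$ of the arc. It is determined by two step functions: the slope of $\Omega$, bounded by some $\theta_1<\theta$, and $\delta$, bounded by $\Lambda_1$. These bounds define $\mathcal K_0$. The other properties follow by changing the step functions on a set of small measure, within the same bounds. ■

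## 3. ISTA WITH AT MOST THREE UNKNOWNS

**Theorem 1.** *Let $N\le3$, $\gamma=0$, and let $\mathbb S$ be any thresholding rule. Assume that $0<\mu<1/L$, or that $\mu=1/L$ and $\mathbb S$ is Lipschitz. Then every bounded sequence generated by Algorithm 1 converges.*

The regular values in Step 2 and the maximal index set in Step 3 adapt ideas of [11, 12] to discrete time and arbitrary rules.

*Proof.* Put $B=I-\mu A^TA\succeq0$, $\beta=\mu A^Ty$ and $d_k=x^{(k+1)}-x^{(k)}$. After the first step, $x^{(k+1)}=\mathbb S(Bx^{(k)}+\beta)$. Let $\Sigma$ be a primitive of $\mathbb S$, let $\Gamma$ be the graph of $\partial\Sigma$, and set

$$J(x)=\tfrac12x^TBx-\sum_i\Sigma\big((Bx+\beta)_i\big),\qquad H_i(x)=\big((Bx+\beta)_i,\ x_i\big).$$

Write $\|v\|_B^2=v^TBv$. If $v_i\in\partial\Sigma((Bx+\beta)_i)$ for all $i$, convexity of $\Sigma$ gives

$$J(x')-J(x)\le\tfrac12\|x'-v\|_B^2-\tfrac12\|x-v\|_B^2\quad\text{for all }x'.\tag{5}$$

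Thus $J$ decreases by at least $\frac12\|d_k\|_B^2$ at step $k$. Let $\Delta_k=J(x^{(k)})-\lim_jJ(x^{(j)})$. Either $B\succ0$, or $\|d_k\|\le\operatorname{Lip}(\mathbb S)\|d_{k-1}\|_B$. In both cases there is $c_0>0$ with

$$c_0\|d_k\|^2\le\Delta_{k-1}-\Delta_{k+1}.\tag{6}$$

Hence $d_k\to0$, and the cluster set $\mathcal X$ is compact and connected. Every $e\in\mathcal X$ satisfies $H_i(e)\in\Gamma$ for all $i$, so (5) yields

$$\Delta_k\le\tfrac12\|x^{(k)}-e\|^2.\tag{7}$$

*Step 1: a common linear form.* Diagonal blocks of $B$ evolve independently, so assume $B$ is irreducible. We claim that there are a linear form $\lambda$ and nonconstant affine functions $l_i$ on $\mathbb R^2$ with $l_i\circ H_i=\lambda$ for every $i$.

Suppose $N=3$ and $\sigma=B_{12}B_{13}B_{23}\ne0$. With $v=(B_{23}^{-1},B_{13}^{-1},B_{12}^{-1})$, the matrix $B-\sigma vv^T$ is diagonal, so $\lambda(x)=v\cdot x$ works. In every other case, some index $j$ is coupled to all the others, and there is no further coupling. Then $\lambda(x)=x_j$ works.

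*Step 2: $\lambda(x^{(k)})$ converges.* Say that $k$ *crosses* $\vartheta$ if $\vartheta$ lies between $\lambda(x^{(k)})$ and $\lambda(x^{(k+1)})$. For a positive integer $C$, let $\mathcal I_C=\{k:\Delta_k\le C\|d_k\|^2\}$. By (6), for $k\in\mathcal I_C$,

$$\sqrt{\Delta_{k-1}}-\sqrt{\Delta_{k+1}}\ge\big(\sqrt{C+c_0}-\sqrt C\big)\|d_k\|.$$

So $\sum_{k\in\mathcal I_C}\|d_k\|<\infty$. By the Borel–Cantelli lemma, almost every $\vartheta$ is crossed by only finitely many members of each $\mathcal I_C$.

Parametrize $\Gamma$ by the sum of its two coordinates. This parametrization is Lipschitz, so $l_i$ becomes a Lipschitz function $f_i$ of the parameter. The points $H_i(x^{(k)})+(0,d_{k,i})\in\Gamma$ have parameters $t_{k,i}$, where

$$t_k=(I+B)x^{(k)}+\beta+d_k.$$

These parameters stay in a compact interval $T$. A Lipschitz function maps the set where its derivative is zero or undefined to a null set. Hence, for almost every $\vartheta$, the set $Z_i=T\cap f_i^{-1}(\vartheta)$ is finite and $f_i'\ne0$ on it.

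If $\lambda(x^{(k)})$ does not converge, choose $\vartheta$ strictly between its lower and upper limits, outside all these null sets. Infinitely many $k$ cross $\vartheta$, and for them $f_i(t_{k,i})-\vartheta=O(\|d_k\|)$. It follows that $Z_i\ne\emptyset$ and $\operatorname{dist}(t_{k,i},Z_i)=O(\|d_k\|)$.

So $x^{(k)}$ is within $O(\|d_k\|)$ of a fixed finite set. For large $k$, the nearest point of that set belongs to $\mathcal X$. By (7), all these large $k$ lie in a single $\mathcal I_C$, a contradiction.

*Step 3: conclusion.* By Step 2, each $\Gamma_i=H_i(\mathcal X)$ is a point or a straight segment of $\Gamma$. Choose $e\in\mathcal X$ for which the set $I$ of indices with $H_i(e)$ interior to a segment $\Gamma_i$ is as large as possible. Let $\mathcal V$ be the space of vectors $v$ such that $((Bv)_i,v_i)$ is parallel to $\Gamma_i$ for $i\in I$ and zero for $i\notin I$. By maximality, for small $r$, every $e'\in\mathcal X$ with $\|e'-e\|\le r$ satisfies $e'-e\in\mathcal V$.

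If $k$ is large and $\|x^{(k)}-e\|\le r$, then $H_i(x^{(k)})+(0,d_{k,i})\in\Gamma_i$ for $i\in I$. Hence, for $v\in\mathcal V$ and every $i$,

$$(Bv)_i\,(x^{(k+1)}-e)_i=v_i\,\big(B(x^{(k)}-e)\big)_i.$$

Summing over $i$ shows that $\langle Bv,x^{(k)}-e\rangle$ is conserved at such steps.

Suppose $\mathcal X\ne\{e\}$. For small $r$, the sequence then makes infinitely many excursions from points tending to $e$ out to distance $r$. They give $e'\in\mathcal X$ with $\|e'-e\|=r$ and $\langle Bv,e'-e\rangle=0$ for all $v\in\mathcal V$. Taking $v=e'-e$ gives $Be'=Be$. This is impossible if $B\succ0$. It is also impossible if $\mathbb S$ is continuous, since then $e'=\mathbb S(Be'+\beta)=e$. ■

## 4. A COUNTEREXAMPLE WITH FOUR UNKNOWNS

**Theorem 2.** *There is a matrix $A\in\mathbb R^{2\times4}$ with orthonormal rows, so that $L=1$, with the following property. For all $\mu\in(0,1]$, $\gamma\in[0,1)$ and $c\in(0,1)$, there are $P\in\mathcal P_c$, data $y$ and an initialization for which Algorithm 1 with $\mathbb S=\operatorname{prox}_{\mu P}$ generates a bounded sequence that does not converge. For $\mu=1$ and $\gamma=0$, the initialization can be taken to be zero.*

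We build a planar orbit that goes around an arc of critical points infinitely often. In each round, we first replace the arc by a polygon. By (4), the field then vanishes beside the arc, except near the vertices. We lay a weak track along the polygon, and shrink its scale near each vertex so that it dominates the remaining field. A final perturbation turns the orbit around the end of the arc.

### 4.1. The track

Let $Y_0=0$ and $Y_{j+1}=Y_j+\ell_j$, where $\ell_0=\ell_1=\ell_2$ and $\ell_{j+1}\in\{\ell_j,\ell_j/2\}$. Let $E_j=2^{-j}E_0>0$. The *strength* $\chi_j=E_j/\ell_j^2$ halves when the length is kept and doubles when the length is halved. We require $\chi_j\le\chi_0$.

Put $d=10^6$ and $\varphi(v)=(1-v^2)_+^2$. For small $\omega>0$ and $j\ge1$, let $N_j=[Y_j-\omega\ell_j,Y_j+\omega\ell_j]$, and define

$$g(s)=\sum_{j\ge1}d\,\frac{E_j}{\ell_j}\,\varphi\Big(\frac{s-Y_j}{\omega\ell_j}\Big).$$

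Choose a $C^1$ function $E$ with $E'<0$ as follows. It equals $\chi_0(Y_2-s)^2/2$ for $s\le0$, and it is affine from $1.1E_j$ to $0.9E_j$ on $N_j$. The gaps are filled by rescaled copies of three fixed functions: one for the first gap, and one for each value of $\ell_{j+1}/\ell_j$.

Set $b(s)=Y_{j+2}-s$ on $[Y_j,Y_{j+1})$ and $b(s)=Y_2-s$ for $s<0$. Define

$$\kappa=\max_{0<\xi\le b}\frac{2(g\xi-E)}{\xi^2}=\frac{g^2}{2E}-\frac{(2E-gb)_+^2}{2Eb^2}.$$

The maximum is attained at $\xi_*=\min(b,2E/g)$. The function $\kappa$ is $C^1$, because $gb>2E$ near the jumps of $b$. It equals $-\chi_0$ for $s\le0$. We call $(g,\kappa)$ a *track*.

On $[Y_j,Y_{j+1}]$ we have $\kappa\ge-16\chi_j$. Also $\kappa\le d^2\chi_j$ on $N_j$, and $\kappa<0$ outside these intervals. Since $E_j/\ell_j=\sqrt{E_j\chi_j}\le2^{-j/2}\chi_0\ell_0$, taking $2\omega d^2\le1$ and $\epsilon d\le1$ gives

$$\epsilon\|g\|_\infty+\|\kappa\|_{L^1(0,\infty)}\le60\chi_0\ell_0.\tag{8}$$

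Recall that $t=s+h/\epsilon$, and set

$$T_j=\{(s,h):\ Y_j+\ell_j/5\le s\le Y_j+\ell_j/3,\quad Y_j+\ell_j/2\le t\le Y_{j+2}\}.$$

**Lemma 4.** *If $\omega$ and then $\epsilon$ are small enough, the flow of $G_{Q[g,\kappa]}$ has the following properties for every track.*

*(i) For $j\ge1$, it carries each point of $T_j$ into $\operatorname{int}T_{j-1}$. Meanwhile all $a_i\cdot w$ stay in $(Y_{j-1}+\ell_{j-1}/8,\ Y_{j+2}+\ell_{j+2}/2)$.*

*(ii) It carries each point of $T_0$ into $\{s<0,\ h>10^5\ell_0\}$.*

*Proof.* As $\epsilon\to0$, the potential (2) converges locally in $C^1$ to

$$W(s,t)=-\int_s^tg+g(s)\xi-\kappa(s)\xi^2/2,\qquad\xi=t-s.$$

We have $W_t=l(\xi)-g(t)$, where $l(\xi)=g(s)-\kappa(s)\xi$. The values $l(0)=g$ and $l(\xi_*)=2E/\xi_*-g$ are nonnegative and not both zero, so $l>0$ on $(0,\xi_*)$. If $\xi_*<b$, then $l<0$ beyond $\xi_*$. In all cases $l(b)\le2E/b$.

Next, $W_s=(g'+\kappa)\xi-\kappa'\xi^2/2$. Differentiate the identity $g\xi_*-\kappa\xi_*^2/2=E$, using that either $l(\xi_*)=0$ or $\xi_*'=-1$. This gives $W_s=E'+g$ at $\xi=\xi_*$. Hence, with $\vartheta=\xi/\xi_*$ and all functions evaluated at $s$,

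$$W_s/\xi=(1-\vartheta)(g'+\kappa)+\vartheta\,(E'+g)/\xi_*.\tag{9}$$

For small $\omega$, we have $E'+g<0$ everywhere.

*(i)* Normalize $Y_j=0$ and $\ell_j=E_j=1$. There are then only finitely many possibilities for $(g,\kappa)$ on $[Y_{j-1},Y_{j+3}]$, so it suffices to treat each one. Consider the corridor

$$D=\{-\tfrac34\ell_{j-1}\le s\le0.4,\quad t_-(s)\le t\le t_+(s)\}\supset T_j.$$

Here $t_-=\max(s,0)+2\omega$. The function $t_+$ equals $1$ for $s\le0$, equals $Y_{j+2}$ for $s\ge\omega/2$, and is affine in between. In $D$ we have $0<\xi\le b$, $1\le b\le3$ and $E\le4$.

On the lower side, $g(t)=0$ and $\xi<\xi_*$, so $W_t>0$. On the upper side $W_t<0$. Indeed, for $0\le s\le\omega/2$ we have $\xi_*\le4/d<\xi$. For other $s$ we have $\xi=b$, so $W_t\le8-d/4$.

We claim that $W_s<0$ at every point of $D$ where $W_t=0$. At such a point $l(\xi)=g(t)\ge0$, so $\vartheta\le1$. By (9), only the case $\vartheta<1$, $g'+\kappa>0$ needs an argument. In that case $s\in N_j$ and $g(t)>0$. Hence $t>1-\omega$ and $\xi_*\ge\xi\ge1/2$.

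- If $s<0$, then $\xi_*-\xi\le1-t<\omega$. Since $g'=O(1/\omega)$, the first term of (9) is bounded as $\omega\to0$. The second tends to $-\infty$, because $E'=-1/(10\omega)$.
- If $s\ge0$, then $g'\le0$, so $\kappa>0$ and $g(s)>E/b\ge0.3$. Also $\xi_*\ge1/2$ gives $g(s)\le4$. On this range of values, $g'\to-\infty$ uniformly as $\omega\to0$, while $\kappa\le d^2$. This contradicts $g'+\kappa>0$.

The claim follows for small $\omega$. By compactness, there is $C$ with $W_s+W_t-CW_t^2<0$ on $D$. This inequality and the boundary signs persist for $W^\epsilon$ when $\epsilon$ is small. The flow satisfies

$$\dot s=W^\epsilon_s+W^\epsilon_t,\qquad\dot t=\dot s+\epsilon^{-2}W^\epsilon_t,\qquad\dot W^\epsilon=\dot s^2+\epsilon^{-2}(W_t^\epsilon)^2.$$

For small $\epsilon$, it points strictly inward on the upper and lower sides. Moreover, $s-C\epsilon^2W^\epsilon$ decreases at a rate bounded away from zero. An orbit from $T_j$ must therefore leave $D$, and it cannot reach $s=0.4$. It exits through the left side, at a point of $\operatorname{int}T_{j-1}$. The bound on $a_i\cdot w$ follows from $h\le3\epsilon$.

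*(ii)* Normalize $\ell_0=E_0=1$ and put $M=d/5$. Use the corridor $-M\le s\le0.4$, $\frac12\le t\le2$. There $W_s<0$ by (9). Also $W_t>0$ at $t=\frac12$, and $W_t\le M+2-d/4<0$ at $t=2$. As in (i), the orbit reaches $s=-M$.

From then on, as long as $s+h\le0$, the potential is exactly $\xi^2/2-\int_0^tg$. Thus $\dot s=-g(t)\le0$ and $\dot h=(\xi-g(t))/\epsilon$. The orbit cannot cross $t=\frac12$, so $\xi\ge M$ and the field has norm at least $M/2$. The potential therefore grows at least linearly in time, until $h=M>10^5$. ■

We also take $\epsilon$ small enough for the following, where $\bar s=Y_j+\ell_j/4$ and $\bar r=0.3\epsilon\ell_j$:

$$(\bar s,0)+R_{\bar r}\subset T_j,\qquad0.9\le\kappa(s)/\kappa(\bar s)\le1.1\ \text{ for }|s-\bar s|\le4\bar r.\tag{10}$$

Note that $g(a_i\cdot w)=0$ for all $i$ when $|s-\bar s|\le4\bar r$ and $0\le h\le2\bar r$.

### 4.2. The turn

Let $\rho(u)=\min(1,(u-1)_+)$.

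**Lemma 5.** *For $M_0$ large, $h\to+\infty$ along every orbit that starts in $-R_{1/10}$ and follows the field*

$$F_0(w)=(0,h)+M_0\big[\rho(s-h)a_1+\rho(s)a_2+2\rho(s+h)a_3\big].$$

*Proof.* Put $u=s-h$ and $v=s+h$. Initially $v\le0.3$ and $h\le-0.1$. Until $u=3/2$, only the first term of the bracket is active, and $\dot h\le h$, $\dot v=h$, $\dot s\ge0$, $\dot u\ge0.1$. So the orbit reaches the segment $\{u=3/2,\ -0.4\le s\le0.9\}$.

From this segment, follow the bracket alone. Then $\dot u\ge0$, so $\dot s\ge1/2$. Eventually $\dot v=\rho(s)+4\rho(v)\ge1$, and later $\dot h=2\rho(v)-\rho(u)\ge1$. These orbits thus reach $h>1$. By continuous dependence, so do the orbits of $F_0/M_0$ when $M_0$ is large. Finally, $\dot h\ge h$ whenever $h>0$. ■

### 4.3. One round

The constants $\omega,\epsilon,M_0$ are now fixed. Let $\tau_0$ be a common tolerance, in the sense of Lemma 1(b), for the following finitely many flows:

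- the normalized flows of Lemma 4(i), with targets relatively compact in $\operatorname{int}T_{j-1}$;
- the flow of Lemma 4(ii) for the track with $E_0=1$ and all $\ell_j=1$;
- the flow of Lemma 5, with target $\{h>600M_0\}$.

Fix $\eta=\min(\tau_0,1/200)$, and then a small $\theta$. Let $\Lambda>0$ be arbitrary, and take $\chi_*$ small in terms of all these constants.

**Definition 5.** *Let $q\in\mathcal Q$ carry an arc over $[0,s_1]$ with $\Omega(0)=0$, and let $r^*=2r/\epsilon<s_1$. We say that $q$ has a port of size $r$ if the arc is horizontal on $[0,r^*]$ and, on $[-r^*,r^*]$, $q$ equals $Q[0,\kappa_0]$ up to a constant in $\mathcal N$. Here $\kappa_0$ is continuous, $\chi=-\kappa_0(0)\in(0,\chi_*]$, and $0.9\le-\kappa_0/\chi\le1.1$.*

The reflection $w\mapsto e-w$ replaces $q_i(u)$ by $-q_i(a_i\cdot e-u)$. It preserves $\mathcal Q$, arcs and ascent sequences.

**Lemma 6.** *Let $q$ have a port of size $r$, and let $\tau>0$. There are $\tilde q\in\mathcal Q$, a point $e$ and $\tilde r\le\tau$ such that*

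$$\|\tilde q-q\|_\infty\le\tau,\qquad|e-\Omega(s_1)|\le\tau,\qquad e-R_{\tilde r}\to R_r\ \text{ for }G_{\tilde q}.$$

*After the reflection $w\mapsto e-w$, the profile $\tilde q$ has a port of size $\tilde r$, and its arc ends at the former origin.*

*Proof.* Each modification below can be made arbitrarily small in the uniform norm.

*Step 1: flatten the arc.* Set $p'=0$ on a short interval $[0,r_0]$. This replaces $\kappa_0$ by $0$ there, and we keep the name $\kappa_0$. Then apply Lemma 3 on $[r_0,s_1]$.

The second change affects the field only where some $a_i\cdot w>r_0$. For $h\ge0$ and $s\le h/2$, this requires $h>\epsilon r_0/2$. A fine enough approximation therefore ensures

$$|G-G_{Q[0,\kappa_0]}|\le\frac{\chi h}{200\epsilon^2}\quad\text{for }-3r\le s\le h/2,\ \ 0\le h\le r.\tag{11}$$

Choose $\chi'=2^{-n}\chi\le\chi/16$ small compared with the distance from $\mathcal K_0$ to $\partial\mathcal K$. Then choose the polygon with $\zeta/\chi'$ small.

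*Step 2: lay a track.* Take $\chi_0=\chi$, and let $\ell_0$ be a power of two that is very small compared with every edge. Set $\ell_{j+1}=\ell_j/2$ exactly when $Y_j+2\ell_j$ is an interior vertex and $\chi_j<\chi'$.

For small $\ell_0$, the strength falls below $\chi'$ well before the first vertex, and it never exceeds $\chi'$ again. Since the vertices are dyadic, the distance to the next one eventually equals $2\ell_j$. Halving preserves this equality until $\chi_j=\chi'$, and the vertex is then $Y_{j+2}$. Consequently, $(Y_{j-1},Y_{j+3})$ contains at most one vertex, and $\chi_j\ge\chi'/4$ whenever it contains one.

Let $Z=Q[g,\kappa\mathbf 1_{s>0}]$. Add to $p$ the function corresponding to $Z$ under $\mathcal N\simeq\mathbb R^2$, so that $q_i$ increases by $Z_i\circ\sigma_i$. We have $Z'=O(\chi_j)$ on $[Y_j,Y_{j+1}]$. The new pair is thus still an arc: on the first edge by the choice of $\chi_*$, and elsewhere by the choice of $\chi'$. By (1) and (8), the field changes by at most

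$$180\chi\ell_0/\epsilon^2.\tag{12}$$

Translate each $T_j$ vertically by the height of $\Omega(Y_j)$. Let $J$ be the last index with $Y_{J+3}\le s_1$. For $1\le j\le J$, rescale the field by $\ell_j$ around $\Omega(Y_j)$ and divide it by $\chi_j$.

On the region of Lemma 4(i), the rescaled feet differ by $O(\theta)$ from those of a horizontal arc. In particular, the feet lie in $(Y_{j-1},Y_{j+3})$. The track therefore contributes the model field up to $O(\theta)$, and the target $T_{j-1}$ is displaced by $O(\theta)$. By (4), the polygon contributes $0$ if there is no vertex in this interval, and $O(\zeta/\chi')$ otherwise. The implied constants depend only on $\omega$ and $\epsilon$. Lemma 1(b) now gives

$$T_J\to T_{J-1}\to\dots\to T_0.$$

*Step 3: join the old port.* Rescale the field by $\ell_0$ around the origin and divide it by $\chi$. As $\ell_0\to0$, it converges locally uniformly to the field of the track with $E_0=1$ and all $\ell_j=1$.

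By Lemmas 4(ii) and 1(b), every ascent sequence from $T_0$ reaches a point of norm $O(\ell_0)$ with $s<0$ and $h>10^5\ell_0$. From that point, (11) and (12) give the hypotheses of Lemma 2 with $\kappa_0$. Hence $T_0\to R_r$.

*Step 4: create the new port.* The point $e=\Omega(Y_J+\ell_J/4)$ lies well inside the last edge, which is horizontal with $\delta=0$. Around it, the field is exactly that of the track. Let $\chi_e=-\kappa(Y_J+\ell_J/4)$, so that $0<\chi_e\le16\chi'\le\chi_*$.

Move the origin to $e$. For a very small $\lambda>0$, add the profile

$$u\mapsto\chi_e\epsilon^{-2}M_0\,\lambda\,\rho(u/\lambda)\,(1,1,2,0).$$

The result $\tilde q$ lies in $\mathcal Q$, because the old and the added slopes on $[\lambda,2\lambda]$ are $O(\chi_*)$. The link from $T_J$ to the old port persists by Lemma 1(a).

Rescale the field by $\lambda$ and divide it by $\chi_e\epsilon^{-2}$. It converges locally uniformly to $F_0$ as $\lambda\to0$. Thus ascent sequences from $-R_{\lambda/10}$ reach a point of norm $O(\lambda)$ with $h>600M_0\lambda$. The added field is at most $6M_0\chi_e\lambda/\epsilon^2$. Lemma 2 and (10) therefore give $-R_{\lambda/10}\to T_J$.

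Finally, take $\tilde r\le\epsilon\lambda/2$. Lemma 2, reflected, gives $-R_{\tilde r}\to-R_{\lambda/10}$, since the added field vanishes on the region involved. Keep only the part of the arc to the left of $e$. The added profile vanishes for $u\le\lambda$, so $\tilde q$ carries this arc and has the required port after reflection. ■

**Proposition 1.** *For every $\Lambda>0$, there is $q\in\mathcal Q$ with $V_q$ coercive and with the following property. If all backward orbits of a homeomorphism $\Theta$ of the plane are ascent sequences of $G_q$, then some forward orbit of $\Theta$ does not converge.*

*Proof.* Start from $Q[0,-\chi_*]$ on $[-3,3]$, continued with slopes $\Lambda|m_i|$. This profile carries a horizontal arc over $[0,2]$ and has a port. Its potential grows quadratically.

Apply Lemma 6 repeatedly, with rapidly decreasing values of $\tau$. In the original coordinates, the profiles converge uniformly to some $q\in\mathcal Q$, and $V_q$ is still coercive. By Lemma 1(a), the values of $\tau$ can be chosen so that every link survives in the limit. We obtain boxes with $K_{n+1}\to K_n$, in at most $J_n$ steps. Consecutive boxes are disjoint, and the even and odd boxes shrink to two different points.

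Let $C_n$ be the set of $w\in K_0$ for which there are times $0=k_0<\dots<k_n$ with $k_{i+1}-k_i\le J_i$ and $\Theta^{k_i}(w)\in K_i$. These sets are compact and decreasing. They are nonempty, as one sees by following a backward orbit from $K_n$. The orbit of a point in their intersection visits each $K_n$ at a time at least $n$, so it does not converge. ■

### 4.4. Proof of Theorem 2

*The matrix.* The weights $\pi=\big(\frac{1+\epsilon}4,\frac{1-\epsilon^2}2,\frac{1-\epsilon}4,\frac{\epsilon^2}2\big)$ satisfy $\sum\pi_ia_ia_i^T=I$. So the $4\times2$ matrix $U$ with rows $\sqrt{\pi_i}\,a_i$ has orthonormal columns. Let the rows of $A$ be an orthonormal basis of $\ker U^T$, and put $\Pi=A^TA=I-UU^T$.

*An auxiliary iteration.* Take $q$ from Proposition 1, with $\Lambda$ small in terms of $\mu,\gamma,c$. Define

$$\psi_i(u)=\frac{1-\gamma}{\mu\sqrt{\pi_i}}\,q_i\Big(\frac u{\sqrt{\pi_i}}\Big),\qquad\phi_i=\psi_i\circ(\mathrm{Id}-\psi_i)^{-1}.$$

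These functions are $O(\Lambda)$-Lipschitz. Acting coordinatewise, they satisfy $\phi(x)=\psi(x+\phi(x))$ and $\frac\mu{1-\gamma}U^T\psi(Uw)=G_q(w)$. Consider the recursion

$$x^{(k+1)}+\mu\phi(x^{(k+1)})=(I-\mu\Pi)z^{(k)},\qquad z^{(k)}=x^{(k)}+\gamma(x^{(k)}-x^{(k-1)}).\tag{13}$$

On the state $X_k=(x^{(k)},x^{(k-1)})$, it is a linear map plus an $O(\Lambda)$-Lipschitz map $\mathcal R$. The linear map conserves

$$w_k=U^T(x^{(k)}-\gamma x^{(k-1)})/(1-\gamma).$$

Its other eigenvalues are $\gamma$ and the roots of $r^2=(1-\mu)((1+\gamma)r-\gamma)$. All have modulus less than some $\alpha<1$. In suitable linear coordinates $X=(w,v)$, the recursion thus reads $X\mapsto(w,Mv)+\mathcal R(X)$, where $M$ has spectral radius less than $\alpha$.

*Reduction to the plane.* We use the standard Lyapunov–Perron construction of an invariant manifold. Given $w_0$, the equations

$$w_{-n}=w_0-\sum_{j=1}^n\mathcal R_1(X_{-j}),\qquad v_{-n}=\sum_{j\ge0}M^j\mathcal R_2(X_{-n-1-j})$$

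define a contraction for the norm $\sup_n\alpha^n|X_{-n}|$ when $\Lambda$ is small. So there is a unique backward orbit of finite norm above each $w_0$. It depends on $w_0$ with a Lipschitz constant that stays bounded as $\Lambda\to0$. The points $X_0$ form an invariant graph, on which (13) induces a homeomorphism $\Theta$ of the $w$-plane.

From (13), we get $w_k-w_{k+1}=\frac\mu{1-\gamma}U^T\phi(x^{(k+1)})$ and

$$x^{(k+1)}+\phi(x^{(k+1)})=x^{(k+1)}-\Pi z^{(k)}+\frac{z^{(k)}-x^{(k+1)}}\mu=Uw_{k+1}+O(|X_{k+1}-X_k|).$$

On the invariant graph, this gives

$$w_k-w_{k+1}=G_q(w_{k+1})+O(\Lambda|w_k-w_{k+1}|).$$

For small $\Lambda$, backward orbits of $\Theta$ are therefore ascent sequences, and $V_q$ is nonincreasing along forward orbits. Proposition 1 provides a solution of (13) that does not converge. Since $V_q$ is coercive, all its coordinates stay in some interval $[-R,R]$.

*A single rule.* A nonzero vector in the range of $U$ has at most one zero entry. Hence none of the forms $\nu_i$ and $\nu_i\pm\nu_j$ ($i\neq j$) vanishes identically on $\ker U^T$. Choose $\nu\in\ker U^T$ with nonzero entries of distinct moduli, scaled so that $|\nu_i|>\max_{[-R,R]}|\phi_i|$. For $n$ large, put

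$$\bar x=n\nu-Uw_0,\qquad y=(n+1)A\nu,\qquad P'(\bar x_i+u)=\nu_i+\phi_i(u)\quad(|u|\le R).$$

The eight intervals $\pm(\bar x_i+[-R,R])$ are far from each other and from $0$. The prescribed values do not depend on $n$ and have the sign of their argument. So $P'$ extends to the derivative of some $P\in\mathcal P_c$.

Since $A^Ty=\nu+\Pi\bar x$, equation (13) says that $\bar x+x^{(k)}$ follows Algorithm 1 with $\mathbb S=\operatorname{prox}_{\mu P}$. This sequence is bounded and does not converge.

If $\mu=1$ and $\gamma=0$, the later iterates depend on the initial point only through $U^T(\bar x+x^{(0)})=0$. The initial point can then be replaced by zero. ■

## 5. DISCUSSION AND CONCLUSION

For small $c$, the rule of Theorem 2 meets the hypothesis $\gamma<1/a$ of [1, Theorem 5]. The conclusion of that theorem must therefore be read as a statement about cluster points, even for least squares with a coercive penalty. No restriction to a smaller constant step, a smaller constant relaxation or a smaller positive semi-convexity constant restores convergence of the whole sequence. For unrelaxed ISTA, the example is extremal in two respects: $c=0$ gives convergence [4, 5], and so does $N\le3$.

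The constructed rule is only shown to be Lipschitz, it depends on $(\mu,\gamma,c)$, and we exhibit a single non-convergent orbit. The example says nothing against the usual rules, such as SCAD, to which the KL theory [7] applies. We have not determined whether Theorem 1 extends to $\gamma>0$.
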